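# Every Non-Erasure Channel with Prime Input Size Has Synthetic Channels That Are Hard to Upgrade

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordentlich and Tal showed that a channel with $q$ input letters can be upgraded to a channel with $L$ output letters at a cost of $O(L^{-2/(q-1)})$ in mutual information. The matching lower bound uses channels designed for that purpose. This leaves open whether a better power law holds for the synthetic channels of a polar code built on a fixed, simple channel. We show that it does not when $q$ is prime. Take any channel and input distribution having a posterior that is neither uniform nor a point mass. For every large block length $N=2^n$, at least $N^\gamma$ synthetic channels cost at least $cL^{-2/(q-1)}$ to upgrade or to degrade, simultaneously for all $L\le\exp(N^\gamma)$. The constants $c,\gamma>0$ depend only on $q$. For each such channel with finite output alphabet, we deduce that the least total loss of a recursive upgrading construction is $L^{-2/(q-1)}(\log L)^{-\Theta(1)}$, once $L$ is large and $N$ exceeds a fixed power of $\log L$.

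## I. Introduction

Constructing a polar code [1] requires estimates for synthetic channels whose output alphabets are exponentially large in the block length. The method of Tal and Vardy [2] follows each polar transform by an upgrading or degrading step, which cuts the output alphabet down to $L$ letters. Its accuracy depends on the mutual information gained or lost in these steps.

The worst case of a single step is well understood. After earlier bounds such as [3], [4], Kartowsky and Tal [5] proved that degrading a $q$-input channel costs $O(L^{-2/(q-1)})$. Ordentlich and Tal [6] proved the same for upgrading, by adapting the one-hot reduction of [7]. Zhao and Li [8] recently improved the constant for binary-input symmetric-output channels.

The matching lower bounds are due to Tal [9] for degrading and to Kartowsky and Tal [5] for upgrading. Both use a channel whose posteriors form a fine grid in the simplex, chosen after $L$ is known. In the application to polar codes [9, Section III-A], the bound comes from approximating this channel before any transform is applied. The argument gives nothing for a fixed channel once $L$ exceeds its output alphabet size. Zador-type theorems [10], [11] do not help either, since their lower bounds need an absolutely continuous component. To our knowledge, no matching lower bound was available even for the binary symmetric channel, or for the ternary sources in [6, Table I]. The synthetic channels in these examples are generated from one or two parameters, so one could hope to approximate them much more efficiently.

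Our main result rules this out for every prime $q$. Unless the underlying channel is of erasure type, the polar transforms themselves produce channels that are as hard as the worst case, up to a factor depending only on $q$. For a given $L$, this takes only $O(\log\log L)$ transforms.

The proof uses the fact that the plus transform adds log-likelihood vectors, while the minus transform combines them nonlinearly. The principle that such a pair of operations produces smoothness comes from sum-product theory, in particular from Bourgain [12]. We need only an elementary instance of it, a discrete form of Hörmander's bound on oscillatory integrals [13]. The main work is to iterate this bound without letting the constants deteriorate.

Our second result concerns the total loss of a recursive upgrading construction on a fixed non-erasure channel with finite output alphabet. It can be made smaller than $L^{-2/(q-1)}$ by a power of $\log L$, and by no more than a power of $\log L$.

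Section II states the main theorem. Section III translates it into a statement about measures on the simplex. Section IV constructs the hard synthetic channels, and Section V analyzes them. Section VI treats recursive constructions. Two lemmas on Gaussian channels are proved in the Appendix.

## II. Setting

Throughout, $q$ is prime, $d=q-1$, and logarithms are natural. Unless stated otherwise, $C$ denotes a constant that depends only on $q$ and may change from line to line.

A *channel* is a joint distribution $W=P_{X,Y}$ on $\mathbb Z_q\times\mathcal Y$, with $\mathcal Y$ finite and every output of positive probability. The input need not be uniform, and $|\mathcal Y|=1$ is allowed. We write $H(W)=H(X|Y)$.

A channel $Q=P_{X,Z}$ is *upgraded* with respect to $W$ if the two are marginals of a Markov chain $X-Z-Y$. It is *degraded* if they are marginals of a Markov chain $X-Y-Z$. In both cases its *cost* is $|H(W)-H(Q)|=|I(X;Z)-I(X;Y)|$. Let $\Delta^\uparrow(W,L)$ and $\Delta^\downarrow(W,L)$ be the infima of the cost over upgraded and degraded channels with at most $L$ outputs. By [6, Theorems 2 and 8],
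$$\Delta^\uparrow(W,L),\ \Delta^\downarrow(W,L)\le 128\,d\,\lfloor L^{1/d}\rfloor^{-2}\qquad(L\ge 2^d).\tag{1}$$

From two independent copies of $W$, the polar transforms form the input-output pairs
$$W^-=(X_1+X_2;\ Y_1,Y_2),\qquad W^+=(X_2;\ X_1+X_2,Y_1,Y_2).$$
They preserve the upgrading order and satisfy
$$H(W^-)+H(W^+)=2H(W).\tag{2}$$
For a word $w\in\{-,+\}^n$, the synthetic channel $W^w$ is obtained by applying the letters of $w$ from left to right.

We say that $W$ is of *erasure type* if every posterior $P_{X|Y=y}$ is uniform or a point mass. Both transforms preserve this class. Merging outputs with equal posteriors reduces such a channel to $q+1$ outputs at no cost. These are the only exceptions to the following theorem.

**Theorem 1.** *For every prime $q$ there are $c,\gamma>0$ with the following property. Let $W$ be a channel that is not of erasure type, let $n\ge n_0(W)$, and put $N=2^n$. Then at least $N^\gamma$ words $w\in\{-,+\}^n$ satisfy*
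$$\min\{\Delta^\uparrow(W^w,L),\ \Delta^\downarrow(W^w,L)\}\ge c\,L^{-2/(q-1)}\quad\text{for all }1\le L\le\exp(N^\gamma).\tag{3}$$

Only the values of the constants can be improved. The cost matches (1). The range of $L$ cannot extend to $(q|\mathcal Y|)^N$, which bounds the number of outputs of $W^w$. The number of words satisfying (3) is $O(N^{1-\gamma'})$ for some $\gamma'>0$, as shown in Section VI. Primality cannot simply be dropped: over $\mathbb Z_4$, an input supported on $\{0,2\}$ stays binary, and all costs are $O(L^{-2})$.

Our constants come from compactness arguments, and we do not estimate them.

## III. Posterior Representation

### A. Centered posteriors

Let $\mathcal P$ be the simplex of probability vectors on $\mathbb Z_q$. The *centered posterior* of $W$ is the random vector
$$\Pi(x)=P_{X|Y}(X+x\mid Y),\qquad x\in\mathbb Z_q.$$
We call its distribution the *law* of $W$. Conditioning on $Y$ shows that, for every continuous $f$,
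$$\mathbb E f(\Pi)=\mathbb E\sum_{x}\Pi(x)\,f\big(\Pi(\cdot+x)\big).\tag{4}$$
This is the usual symmetry condition of density evolution [14].

Let $\mathcal M$ be the set of all probability measures on $\mathcal P$ satisfying (4). It is compact in the weak topology. Every $\nu\in\mathcal M$ is the law of a channel with a possibly infinite output alphabet: draw $Y\sim\nu$, and then draw $X$ from the vector $Y$. In particular, $\Pi(0)>0$ almost surely.

For independent $\Pi_1,\Pi_2\sim\nu$, the transforms become
$$\Pi^-=\Pi_1*\Pi_2,\qquad \Pi^+(x)\propto\Pi_1(-x)\Pi_2(x),$$
where $*$ is cyclic convolution. Both formulas are continuous where $\Pi_1(0)\Pi_2(0)>0$. Hence $\nu\mapsto\nu^\pm$ are continuous maps of $\mathcal M$ into itself.

Put $\omega=e^{2\pi\mathrm i/q}$ and $\hat p(s)=\sum_xp(x)\omega^{sx}$, and define
$$a_s(\nu)=\mathbb E|\hat\Pi(s)|^2,\qquad a(\nu)=\max_{s\ne0}a_s(\nu).$$
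Let $\mathcal P^\circ$ be the set of strictly positive vectors in $\mathcal P$. Let $\mathcal P^\times\subset\mathcal P^\circ$ be the open subset on which no Fourier coefficient vanishes.

We identify $\mathcal P^\circ$ with $\mathbb R^d$ through $u_x=\log(p(x)/p(0))$, $x\neq0$, and we set $u_0=0$. On $\mathbb R^d$ we use the maximum norm $|\cdot|$. In these coordinates, cyclic convolution is a real-analytic map $F(u,v)$. The plus transform is $(u,v)\mapsto Ru+v$, where $(Ru)_x=u_{-x}$. Thus $j\ge1$ plus transforms add $2^j$ independent vectors, half of them reflected by $R$.

We say that $\nu$ *dominates* $\mu$ if $\mu\le\nu$. For such a measure $\mu$ on $\mathcal P^\circ$, define $\mu^\pm$ as the images of $\mu\otimes\mu$ under the same maps. Then $\mu^w\le\nu^w$, and each transform squares the mass.

### B. Spread measures

Let $0<r\le1\le M$. A measure $\mu$ on $\mathbb R^d$ of mass at most one is *$(r,M)$-spread* if $\mu(I)\le Mr^d$ for every half-open axis-parallel cube $I$ of side $r$.

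**Claim 2.** *Let $\mu$ be $(r,M)$-spread.*

*(a) A set of diameter at most $\rho$, where $\rho\ge r$, has measure at most $M(2\rho)^d$.*

*(b) Reflection by $R$, and convolution in $\mathbb R^d$ with a measure of mass at most one, preserve the property.*

*(c) Suppose $\mu$ is supported in a compact $D\subset\mathcal P^\circ$. Let $\mu'$ have mass at most one and be supported in a compact $D'\subset\mathcal P^\times$. Then the image of $\mu\otimes\mu'$ under $F$ is $(r,C'M)$-spread, with $C'$ depending only on $q,D,D'$.*

*Proof.* Part (a) follows by covering the set with cubes, and (b) by averaging over translates.

For (c), the map $p\mapsto p*p'$ multiplies $\hat p(s)$ by $\hat p'(s)$, which is bounded away from zero on $D'$. This map does not decrease the smallest entry of $p$. The change to logarithmic coordinates is bi-Lipschitz on compact subsets of $\mathcal P^\circ$. Hence $|u-\tilde u|\le C''|F(u,v)-F(\tilde u,v)|$ for $u,\tilde u\in D$ and $v\in D'$. Apply (a) for each fixed $v$, and integrate over $v$. ∎

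The next lemma is a volume argument of the kind used in [5], [9].

**Lemma 3.** *Suppose the law of a channel $V$ dominates an $(r,M)$-spread measure $\mu$ of mass at least $\eta>0$, supported in a compact $D\subset\mathcal P^\circ$. Then $\Delta^\uparrow(V,L)$ and $\Delta^\downarrow(V,L)$ are at least $cL^{-2/d}$ for all $L\le cr^{-d}$, where $c>0$ depends only on $q,M,\eta,D$.*

*Proof.* For a Markov chain $X-Z-Y$, the cost is the expected Kullback–Leibler divergence of $P_{X|Z}(\cdot|Z)$ from $P_{X|Y}(\cdot|Y)$. For $X-Y-Z$ the two arguments are exchanged. Let $\Pi_Y,\Pi_Z$ be the centered posteriors. Both are shifted by the same $X$, so Pinsker's inequality bounds either cost below by $\frac12\mathbb E\|\Pi_Y-\Pi_Z\|_1^2$.

The vector $\Pi_Z$ takes at most $qL$ values. The points of $D$ within $\ell_1$-distance $\epsilon$ of one such value form a set of diameter at most $C_D\epsilon$ in $\mathbb R^d$. Choose $\epsilon$ so that
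$$qLM(2C_D\epsilon)^d=\eta/2.$$
If $L\le cr^{-d}$ with $c$ small enough, then $C_D\epsilon\ge r$. By Claim 2(a), these sets together have $\mu$-measure at most $\eta/2$. So the cost is at least $\eta\epsilon^2/4$. ∎

## IV. The Construction

### A. Gaussian channels

Consider the functions $\kappa(x)=\sum_{s\ne0}\kappa_s\omega^{sx}$ with $\kappa_s=\kappa_{-s}\ge0$ and $1\le\sum_s\kappa_s\le2$. Let $g$ be a Gaussian vector indexed by $\mathbb Z_q$, with mean $\kappa(x)$ and covariance $\kappa(x-y)$. Let $G_\kappa$ be the distribution of the probability vector proportional to $e^g$.

This is the law of a channel with uniform input, standard white Gaussian noise, and signal points with Gram matrix $\kappa(x-y)$. These laws form a compact set $\mathcal G\subset\mathcal M$.

For a law $\nu$ not of erasure type and $k\geq1$, let $j(\nu,k)$ be the integer $j$ for which
$$1\le 2^j\sum_{s\ne0}a_s(\nu)^{2^k}<2.\tag{5}$$

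**Lemma 4.** *Let $\mathcal K\subset\mathcal M$ be compact and contain no law of erasure type, and let $\mathcal V$ be a neighborhood of $\mathcal G$. For all sufficiently large $k$ and all $\nu\in\mathcal K$, the integer $j=j(\nu,k)$ is positive and $\nu^{-^k+^j}\in\mathcal V$. For fixed $k$, the integer $j$ is bounded on $\mathcal K$.*

Some $\kappa_s$ may vanish, so $G_\kappa$ may live on a proper subspace of $\mathbb R^d$. One fixed word removes this degeneracy. Let $m$ be the least integer with $2^m\ge30q$, and let
$$\sigma=-+^m$$
be one minus followed by $m$ pluses.

**Lemma 5.** *(a) Every $G\in\mathcal G$ gives positive mass to each neighborhood of the origin of $\mathbb R^d$, and $G(\mathcal P^\times)=G^\sigma(\mathcal P^\times)=1$.*

*(b) There are $\eta_0>0$ and a closed cube $D_0$ with integer vertices such that every $G^\sigma$, $G\in\mathcal G$, dominates a measure on $D_0$ of mass $2\eta_0$ and density at most one.*

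Both lemmas are proved in the Appendix.

### B. Rounds

For $\xi\in\mathbb R^d$, put $\xi_0=-\sum_{x\ne0}\xi_x$ and
$$\phi_\xi(u,v)=\langle\xi,F(u,v)\rangle=\sum_{x\in\mathbb Z_q}\xi_x\log\sum_{y\in\mathbb Z_q}e^{u_y+v_{x-y}}.\tag{6}$$
At $u=v=0$ we have $\partial_{u_y}\partial_{v_{y'}}\phi_\xi=\xi_{y+y'}/q$ for $y,y'\ne0$. For odd $q$, every nonzero element is a sum of two nonzero elements. For $q=2$, we have $|\xi_0|=|\xi|$. By continuity, there is therefore a bounded open cube $\Omega$ around the origin such that
$$\max_{y,y'\ne0}\big|\partial_{u_y}\partial_{v_{y'}}\phi_\xi(u,v)\big|\ge\frac{|\xi|}{2q}\qquad\text{for all }\xi\text{ and all }u,v\in\overline\Omega.\tag{7}$$

By Lemma 5(a) and compactness, we can choose $\alpha_0,\alpha_1$ with
$$\max_{G\in\mathcal G}a(G^\sigma)<\alpha_0<\alpha_1<1.$$
Exhaust $\mathcal P^\times$ by increasing open sets $E_i$ with compact closure in $\mathcal P^\times$. The sets
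$$\{\nu\in\mathcal M:\ \nu(E_i\cap\Omega)>1/i,\ \ \nu^\sigma(E_i)>\alpha_1,\ \ a(\nu^\sigma)<\alpha_0\}$$
are open and increasing. They cover $\mathcal G$ by Lemma 5(a), so one of them contains $\mathcal G$. We may thus fix a compact neighborhood $\mathcal U$ of $\mathcal G$, compact sets $\Gamma\subset\mathcal P^\times\cap\overline\Omega$ and $\Gamma'\subset\mathcal P^\times$, and $\theta>0$, such that
$$\nu(\Gamma)\ge3\theta,\qquad\nu^\sigma(\Gamma')\ge\alpha_1,\qquad a(\nu^\sigma)\le\alpha_0\qquad(\nu\in\mathcal U).\tag{8}$$
All these objects depend only on $q$.

A *round* with parameter $k$ takes $\nu\in\mathcal U$ to
$$\Phi_k\nu=(\nu^\sigma)^{-^k+^j},\qquad j=j(\nu^\sigma,k).$$
By (8), the compact set $\{\nu^\sigma:\nu\in\mathcal U\}$ contains no law of erasure type. By Lemma 4, $\Phi_k$ therefore maps $\mathcal U$ into any prescribed neighborhood of $\mathcal G$ when $k$ is large. From now on we consider only $k$ so large that $j\ge1$ and $\Phi_k\mathcal U\subset\mathcal U$. For fixed $k$, a round uses a bounded number of transforms.

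The words in Theorem 1 are built in three steps:

1. Move the law of $W$ into $\mathcal U$, using Lemma 4.
2. Repeat a *cycle*, consisting of one round with a large parameter and a fixed number of rounds with a smaller one.
3. Append a bounded number of pluses to reach length $n$.

## V. Proof of Theorem 1

### A. Informal explanation

We want each cycle to turn an $(r,M)$-spread part of the law into an $(r^{3/2},M)$-spread part, with the same guaranteed mass.

The finer scale comes from $\sigma$. Its minus transform produces Fourier decay up to frequency $r^{-3/2}$, and its plus transforms raise that decay to an integrable power. The spread part loses most of its mass in the process. The rest of the round restores the mass, because a sum of independent vectors is spread as soon as one summand is.

Each round multiplies $M$ by a constant. To stop this growth, we follow two scales at once. The first round of a cycle brings the law very close to a Gaussian one, which gives a fresh density bound at a coarse scale. Fourier decay then shows that the density at the fine scale exceeds a constant multiple of this coarse bound by at most a constant. The accumulated value of $M$ is thereby replaced by the fresh one.

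### B. Formal proof

For a measure on $\mathbb R^d$, write $\widehat\mu(\xi)=\int e^{\mathrm i\langle\xi,u\rangle}d\mu(u)$.

**Lemma 6.** *If $\mu$ is $(r,M)$-spread and supported in $\Gamma$, then*
$$|\widehat{\mu^-}(\xi)|\le CM^2|\xi|^{-1/15}\qquad\text{for }1\le|\xi|\le r^{-3/2}.$$

*Proof.* Write $\lambda=|\xi|$, $\phi=\phi_\xi$ and $\rho=\lambda^{-2/5}$, so that $r\le\rho\le1$. We must bound $\iint e^{\mathrm i\phi}d\mu\,d\mu$. Cover $\Gamma$ by at most $C\rho^{-d}$ disjoint cubes of side $\rho$, each meeting $\Gamma$.

Fix two of the cubes, $I$ and $I'$, and points $u^0\in I\cap\Gamma$, $v^0\in I'\cap\Gamma$. Let $A$ be the matrix of mixed second derivatives of $\phi$ at $(u^0,v^0)$. On $I\times I'$,
$$\phi(u,v)=\phi(u,v^0)+\phi(u^0,v)-\phi(u^0,v^0)+(u-u^0)^{\mathsf T}A(v-v^0)+O(\lambda\rho^3).$$
In the bilinear term only, replace $u,v$ by $u+h,v+h'$ with $h,h'\in(-r,0]^d$. This changes the phase by $O(\lambda\rho r)$. Now average uniformly over $h$ and $h'$. Up to a unimodular factor and an error $C(\lambda\rho^3+\lambda\rho r)\mu(I)\mu(I')$, the integral over $I\times I'$ becomes
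$$\iint f_1(u)f_2(v)\,e^{\mathrm i(u-u^0)^{\mathsf T}A(v-v^0)}\,du\,dv.\tag{9}$$
Here $f_1$ is the convolution of $e^{\mathrm i\phi(\cdot,v^0)}\mu|_I$ with the uniform density on $(-r,0]^d$, and $f_2$ is defined similarly. Each has modulus at most $M$ and is supported in a cube of side $2\rho$.

By (7), some entry satisfies $|A_{yy'}|\ge\lambda/(2q)$. Fix all coordinates except $u_y$ and $v_{y'}$. The phase in (9) is then $A_{yy'}u_yv_{y'}$, plus terms depending on only one of the two variables. By the Cauchy–Schwarz inequality and Plancherel's theorem, the integral over these two variables has modulus at most
$$\sqrt{2\pi/|A_{yy'}|}\cdot 2\rho M^2.$$
So (9) has modulus at most $CM^2\lambda^{-1/2}\rho^{2d-1}$. Summing over all pairs of cubes gives
$$|\widehat{\mu^-}(\xi)|\le C\big(M^2\lambda^{-1/2}\rho^{-1}+\lambda\rho^3+\lambda\rho r\big).$$
Since $r\le\lambda^{-2/3}$, the three terms are at most $M^2\lambda^{-1/10}$, $\lambda^{-1/5}$ and $\lambda^{-1/15}$. ∎

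**Lemma 7.** *Let $\mu$ be supported in $\Gamma$, and be both $(\delta,M)$-spread and $(r,M')$-spread. If $(M')^{60}\delta\le1$, then $\mu^\sigma$ is $(r^{3/2},CM)$-spread.*

*Proof.* By Claim 2(b) and (c), $\mu^\sigma$ is $(\delta,CM)$-spread. Put $t=r^{3/2}$. For $1/\delta\le|\xi|\le1/t$ we have $(M')^2\le|\xi|^{1/30}$, so Lemma 6 gives $|\widehat{\mu^-}(\xi)|\le C|\xi|^{-1/30}$. The same holds at $R\xi$. As $2^m\ge30(d+1)$,
$$|\widehat{\mu^\sigma}(\xi)|\le C|\xi|^{-d-1}\qquad(1/\delta\le|\xi|\le1/t).\tag{10}$$

Fix Schwartz functions $\chi$ and $\psi$ as follows. The transform $\widehat\chi$ equals one on $[-1,1]^d$. The function $\psi$ is nonnegative and at least one on $[-1,1]^d$, and $\widehat\psi$ is supported in $[-1,1]^d$. Write $\psi_t(u)=t^{-d}\psi(u/t)$, and define $\chi_\delta$ likewise. Then
$$\mu^\sigma*\psi_t=(\mu^\sigma*\chi_\delta)*\psi_t+(\mu^\sigma-\mu^\sigma*\chi_\delta)*\psi_t.$$

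Summing over cubes of side $\delta$ gives $\|\mu^\sigma*\chi_\delta\|_\infty\le CM$. Thus the first term is bounded by $CM$. The Fourier transform of the second term vanishes outside the range in (10), and is bounded there by $C|\xi|^{-d-1}$. By Fourier inversion, the second term is bounded by $C$.

Finally, a cube of side $t$ has $\mu^\sigma$-measure at most $t^d\|\mu^\sigma*\psi_t\|_\infty\le CMt^d$. ∎

We say that a law $\nu$ *has property $S(r,M)$* if $\nu|_\Gamma$ is the sum of an $(r,M)$-spread measure and a nonnegative measure of mass at most $\theta$.

**Lemma 8.** *Let $\eta>0$, and let $D\subset\mathcal P^\circ$ be compact. For every sufficiently large $k$ there is $C'=C'(q,k,\eta,D)$ such that the following holds for all $r,M$ and all $\nu\in\mathcal U$. If $\nu^\sigma$ dominates an $(r,M)$-spread measure $\mu$ on $D$ of mass at least $\eta$, then $\Phi_k\nu$ has property $S(r,C'M)$.*

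*Proof.* Let $K=2^k$. The law $\nu_1=(\nu^\sigma)^{-^k}$ is that of a cyclic convolution of $K$ independent samples from $\nu^\sigma$. It dominates the image $\mu_1$ of
$$\mu\otimes(\nu^\sigma|_{\Gamma'})^{\otimes(K-1)}.$$
By (8), $\mu_1$ has mass at least $\eta\alpha_1^K$. The cyclic convolutions of $K-1$ points of $\Gamma'$ form a compact subset of $\mathcal P^\times$. By Claim 2(c), $\mu_1$ is $(r,C''M)$-spread, with $C''$ depending only on $q,k,D$.

The law $\Phi_k\nu$ is an image of $\nu_1^{\otimes2^j}$. Write each factor as $\mu_1+(\nu_1-\mu_1)$, and expand according to the first factor in which $\mu_1$ is chosen. This gives $2^j$ terms and one remainder, in which $\mu_1$ is never chosen.

A normalized product of probability vectors lies in $\mathcal P^\circ$ only if every factor does. So the image of each of the $2^j$ terms, restricted to $\mathcal P^\circ$, is a convolution of $\mu_1$ or its reflection with a measure of mass at most one. By Claim 2(b), their sum is $(r,2^jC''M)$-spread. For fixed $k$, the factor $2^j$ is bounded on $\mathcal U$.

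By (5) and (8), $2^j\ge1/(d\alpha_0^K)$. The remainder therefore has mass at most
$$(1-\eta\alpha_1^K)^{2^j}\le\exp\!\big(-\tfrac\eta d(\alpha_1/\alpha_0)^K\big),$$
which is at most $\theta$ for large $k$. ∎

**Claim 9.** *There are an integer $k_1$ and constants $C_k\ge2$, $k\ge k_1$, such that the following hold for all $k\ge k_1$ and $\nu\in\mathcal U$.*

*(a) If $\nu$ has $S(r,M)$, then $\Phi_k\nu$ has $S(r,C_kM)$.*

*(b) If $\nu$ has $S(\delta,M)$ and $S(r,M')$, and $(M')^{60}\delta\le1$, then $\Phi_k\nu$ has $S(r^{3/2},C_kM)$.*

*(c) If $1/\delta$ is an integer, there is a neighborhood $\mathcal V_\delta$ of $\mathcal G$, depending only on $q$ and $\delta$, such that $\Phi_k\nu$ has $S(\delta,C_k)$ whenever $\nu\in\mathcal V_\delta$.*

*Proof.* In (a), by (8), $\nu$ dominates an $(r,M)$-spread measure $\mu$ on $\Gamma$ of mass at least $\theta$. By Claim 2, $\mu^\sigma$ is $(r,CM)$-spread.

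In (b), let $\mu$ be the minimum of the two spread parts of $\nu|_\Gamma$. It has both spread properties, and its mass is at least $3\theta-2\theta=\theta$. By Lemma 7, $\mu^\sigma$ is $(r^{3/2},CM)$-spread.

In both cases, $\mu^\sigma\le\nu^\sigma$ has mass at least $\theta^{2^{m+1}}$ and is supported in a fixed compact set.

In (c), let $I$ range over the open grid cubes of side $\delta$ in $D_0$. The function
$$\nu\mapsto\sum_I\min\{\nu^\sigma(I),\delta^d\}$$
is lower semicontinuous. By Lemma 5(b), it is at least $2\eta_0$ on $\mathcal G$. Let $\mathcal V_\delta$ be the set where it exceeds $\eta_0$. For $\nu\in\mathcal V_\delta$, scale each $\nu^\sigma|_I$ down to mass $\min\{\nu^\sigma(I),\delta^d\}$. This gives a $(\delta,2^d)$-spread measure on $D_0$ of mass at least $\eta_0$.

All three statements now follow from Lemma 8, with one choice of $\eta$ and $D$ depending only on $q$. ∎

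We now specify a cycle. The choices are made in the following order.

- Put $A=C_{k_1}$. Choose $\delta_1\le A^{-120}$ with $1/\delta_1$ an integer, and set $\delta_i=\delta_1^{(3/2)^{i-1}}$.
- Choose $k_2\ge k_1$ so that $\Phi_{k_2}$ and $\Phi_{k_2+1}$ map $\mathcal U$ into $\mathcal V_{\delta_1}$. Put $A'=\max\{C_{k_2},C_{k_2+1}\}$.
- Since $\delta_i$ decays doubly exponentially, we can choose $J\ge1$ with
$$(A'A^{2J+1})^{60}\,\delta_J\le1.\tag{11}$$
Put $M_*=A^{J+1}$.

A *cycle* is one round with parameter $k_2$ or $k_2+1$, followed by $J+1$ rounds with parameter $k_1$. It maps $\mathcal U$ into $\mathcal U$ and uses at most $\ell$ transforms, where $\ell$ depends only on $q$.

**Claim 10.** *Apply either cycle to $\nu\in\mathcal U$. The result has $S(\delta_{J+1},M_*)$. If $\nu$ has $S(r,M_*)$, then the result also has $S(r^{3/2},M_*)$.*

*Proof.* Let $\nu_0,\nu_1,\dots,\nu_{J+1}$ be the laws after the successive rounds. Since $\nu_0\in\mathcal V_{\delta_1}$, Claim 9(c) shows that $\nu_1$ has $S(\delta_1,A)$.

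We have $(3/2)^{i-1}\ge i/2$, and hence $A^{60i}\delta_i\le1$. Applying Claim 9(b) with two equal scales shows by induction that $\nu_i$ has $S(\delta_i,A^i)$. The case $i=J+1$ is the first assertion.

If $\nu$ has $S(r,M_*)$, then Claim 9(a) shows that $\nu_J$ has $S(r,A'A^{2J+1})$. It also has $S(\delta_J,A^J)$. By (11) and Claim 9(b), $\nu_{J+1}$ has $S(r^{3/2},A^{J+1})$. ∎

*Proof of Theorem 1.* By Lemma 4, some word $w_0$ takes the law of $W$ into $\mathcal U$. Let $t=\lfloor(n-|w_0|)/\ell\rfloor$. For large $n$ we have $t-1\ge n/(2\ell)$.

After $w_0$, perform $t$ cycles, choosing freely between the two kinds. Continue with cycles of the first kind as long as the total length stays at most $n$. Then append fewer than $\ell$ pluses to reach length $n$. The two kinds of cycle begin with $\sigma-^{k_2}+$ and $\sigma-^{k_2}-$, so we obtain $2^t$ distinct words $w$.

By Claim 10, the law after the last cycle has $S(r,M_*)$ for some
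$$r\le\exp\big(-(3/2)^{t-1}\big).$$
By (8) and Claim 2(b), the law of $W^w$ dominates an $(r,M_*)$-spread measure of mass at least $\theta^{2^\ell}$. Its support lies in a cube depending only on $q$. Lemma 3 now gives the lower bound in (3) for all $L\le cr^{-d}$, with $c$ depending only on $q$.

Take $\gamma=1/(4\ell)$. Then $2^t\ge N^\gamma$ and $(3/2)^{t-1}\ge(9/4)^{\gamma n}$. Hence $cr^{-d}\ge\exp(N^\gamma)$ for large $n$. ∎

## VI. The Loss of Recursive Constructions

An *$L$-letter upgrading scheme* for $W$ is a family of channels $Q_w$, one for each finite word $w$, each with at most $L$ outputs. We require that $Q_\varnothing$ be upgraded with respect to $W$, and that $Q_{w\pm}$ be upgraded with respect to $(Q_w)^\pm$. Degrading schemes are defined in the same way. The approximations may be chosen jointly, with no limit on computation.

The *loss at depth $n$* is
$$\Big|H(W)-2^{-n}\sum_{|w|=n}H(Q_w)\Big|.$$
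For upgrading, this is the entropy deficit seen in [6, Table I]. Applying (1) at every step gives a loss of $O((n+1)L^{-2/d})$.

**Theorem 11.** *For every prime $q$ there are $0<b<B$ such that the following hold for every channel $W$ not of erasure type and all $L\ge L_0(W)$.*

*(a) Every $L$-letter upgrading or degrading scheme has loss at least $L^{-2/(q-1)}(\log L)^{-B}$ at every depth $n\ge B\log\log L$.*

*(b) Some $L$-letter upgrading scheme has loss at most $L^{-2/(q-1)}(\log L)^{-b}$ at every depth.*

*Proof of (a).* By induction, $Q_w$ is upgraded (respectively, degraded) with respect to $W^w$. By (2), the loss at depth $n$ is nondecreasing in $n$ and equals
$$2^{-n}\sum_{|w|=n}|H(W^w)-H(Q_w)|.$$
Apply Theorem 1 at depth $\lceil\gamma^{-1}\log_2\log L\rceil$. A single word contributes at least $\frac c2L^{-2/d}(\log L)^{-1/\gamma}$. Any sufficiently large $B$ now works. ∎

Part (b) shows that the logarithmic factor in (a) cannot be removed. To prove it, put $\bar H=H/\log q$ and $T=\bar H(1-\bar H)$. Guruswami and Velingker [15, Theorem 1] proved that for prime $q$ there is $\alpha\in(0,1]$ such that every channel $V$ satisfies
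$$\bar H(V^-)-\bar H(V)\ge\alpha T(V).$$
The function $\sqrt{h(1-h)}$ has second derivative $-\frac14(h(1-h))^{-3/2}$. This is at most $-\frac14(2T(V))^{-3/2}$ within distance $\alpha T(V)$ of $\bar H(V)$. Together with (2) and concavity, this gives, as in [15],
$$\tfrac12\Big(\sqrt{T(V^-)}+\sqrt{T(V^+)}\Big)\le\vartheta\sqrt{T(V)},\qquad\vartheta=1-\alpha^2/23.\tag{12}$$

**Lemma 12.** *Every channel $V$ has an upgrade of erasure type, with at most $q+1$ outputs and cost at most $C\sqrt{T(V)}$. For $L\ge14^d$, it also has an upgrade with at most $L$ outputs and cost at most*
$$C\big(L^{-2/d}\,T(V)^{2/3}+L^{-6/d}\big).$$

*Proof.* Any unbiased random rounding $p\mapsto\tilde p$ of the posterior $p=P_{X|Y}(\cdot|Y)$ defines an upgrade: draw $Y$, then $Z=\tilde p$, and then $X$ from $\tilde p$.

For the first assertion, write $p$ as a mixture of point masses and the uniform vector, giving the latter weight $q\min_xp(x)$. The cost is at most $H(V)$. It is also at most
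$$\mathbb E[1-q\min_xp(x)]\log q\le C\sqrt{\log q-H(V)},$$
by Pinsker's inequality. The smaller of the two bounds is at most $C\sqrt{T(V)}$.

For the second assertion, we use the one-hot reduction of [6] with a power-law grid, as in companding [16]. Label the inputs $1,\dots,q$. For $1\le i\le d$, put
$$\pi_i=\sum_{x\ge i}p(x),\qquad t_i=p(i)/\pi_i,\qquad c_i=1/(q-i+1),$$
with $t_i=0$ if $\pi_i=0$. Then $\pi_i=\prod_{i'<i}(1-t_{i'})$, and $p$ is affine in each $t_i$. With $h_2$ and $d_2$ denoting binary entropy and divergence, the chain rule gives
$$H(p)=\sum_i\pi_ih_2(t_i),\qquad\log q-H(p)=\sum_i\pi_i\,d_2(t_i\|c_i).\tag{13}$$
Rounding the $t_i$ independently and without bias thus gives an upgrade of cost $\mathbb E\sum_i\pi_i\big(h_2(t_i)-h_2(\tilde t_i)\big)$.

Let $\Lambda=\lfloor L^{1/d}/7\rfloor$. Round $t_i$ to its two neighbors among the points of $[0,1]$ of the form
$$z\pm(l/\Lambda)^6,\qquad z\in\{0,c_i,1\},\quad0\le l\le\Lambda.$$
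There are at most $7\Lambda$ such points, so the upgrade has at most $L$ outputs. For each of the three values of $z$, the cell $[t_-,t_+]$ containing $t$ has width
$$\rho\le C\big(|t-z|^{5/6}\Lambda^{-1}+\Lambda^{-6}\big).$$
By [6, Lemma 9], the gap $h_2(t)-\mathbb Eh_2(\tilde t)$ is at most $\min\{\rho,\ \rho^2/(2\min\{t_-,1-t_+\})\}$.

If $\min\{t,1-t\}\le\Lambda^{-6}$, use the first bound. Otherwise $\min\{t_-,1-t_+\}\ge\min\{t,1-t\}/64$, and we use the second. Taking $z$ to be the nearer of $0$ and $1$, and also $z=c_i$ when $|t-c_i|\le1/(2q)$, bounds the gap by
$$C\big(\Lambda^{-2}\tau^{2/3}+\Lambda^{-6}\big),\qquad\tau=\min\{t,\,1-t,\,(t-c_i)^2\}.$$
Since $\tau\le\min\{h_2(t),d_2(t\|c_i)\}$, equation (13) gives $\mathbb E\sum_i\pi_i\tau_i\le CT(V)$. Hölder's inequality finishes the proof. ∎

By Lemma 12 and (12), the average of $\Delta^\uparrow(W^w,q+1)$ over words of length $n$ is at most $C\vartheta^n$. This proves the bound on the number of hard words stated after Theorem 1.

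*Proof of Theorem 11(b).* Take $Q_w=W^w$ up to depth
$$n_1=\big\lfloor\log_2\big(\log L/\log(q|\mathcal Y|)\big)\big\rfloor.$$
These channels have at most $L$ outputs. At later depths, use the second upgrade of Lemma 12.

Let $\Theta_n$ be the average of $\sqrt{T(Q_w)}$ at depth $n$, and let $\vartheta_1=(1+\vartheta)/2$. By Young's inequality, the cost of upgrading $V$ is at most $\epsilon T(V)+C_\epsilon L^{-6/d}$ for any $\epsilon>0$. Since $T$ is a Lipschitz function of $H$, a small $\epsilon$ and (12) give
$$\Theta_{n+1}\le\vartheta_1\Theta_n+CL^{-3/d},\qquad\text{and hence}\qquad\Theta_n\le\vartheta_1^n+CL^{-3/d}.$$
For $n\ge n_1$, passing to depth $n+1$ adds at most $C(L^{-2/d}\Theta_n+L^{-6/d})$ to the loss.

At some depth $n_2=O(\log L)$ we have $\Theta_{n_2}\le CL^{-3/d}$. At this depth, upgrade every channel further to one of erasure type. This adds at most $CL^{-3/d}$, and all later steps can be made at no cost. The loss at every depth is therefore at most
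$$C\big(L^{-2/d}\vartheta_1^{n_1}+L^{-3/d}\big).$$
The claim follows with $b=\frac12\log_2(1/\vartheta_1)$. ∎

## Appendix: Gaussian Channels

### A. Proof of Lemma 4

The sum of many weakly informative log-likelihood vectors is approximately Gaussian; Sly [17] used this idea for reconstruction on trees. We need a version that is uniform over $\mathcal K$.

Let $\beta(\nu)=\max_{s\ne0}\mathbb E|\hat\Pi(s)|^3$, and let $p_0$ be the probability that $\Pi$ is a point mass. Since $q$ is prime, $|\hat p(s)|=1$ with $s\ne0$ holds exactly when $p$ is a point mass.

If $\nu$ is not of erasure type, then for some $s$ we have $0<|\hat\Pi(s)|<1$ with positive probability. Hence $p_0<a(\nu)<1$. For each $s\ne0$, the third moment $\mathbb E|\hat\Pi(s)|^3$ either equals $p_0$ or is strictly less than $a_s(\nu)$. So $\beta(\nu)<a(\nu)$. By compactness, there is $\epsilon>0$ such that
$$\epsilon\le a\le1-\epsilon,\qquad\beta\le(1-\epsilon)a\qquad\text{on }\mathcal K.$$
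Thus $j(\nu,k)$ is bounded for fixed $k$, and tends to infinity uniformly as $k\to\infty$.

Suppose the remaining assertion fails along a sequence $k\to\infty$, with laws $\nu\in\mathcal K$ depending on $k$. Write $K=2^k$. After passing to a subsequence, $2^ja_s^K\to\kappa_s$ for every $s\neq0$, and these limits define some $G_\kappa\in\mathcal G$. Also,
$$2^j\beta^K\le2(\beta/a)^K\to0.$$

Let $\Pi\sim\nu^{-^k}$ and $Z_s=\hat\Pi(s)$. Fourier coefficients multiply under cyclic convolution, so $\mathbb E|Z_s|^2=a_s^K$ and $\mathbb E|Z_s|^3\le\beta^K$ for $s\ne0$. The symmetry (4) gives
$$\mathbb EZ_s=\mathbb E|Z_s|^2,\qquad\mathbb E[Z_sZ_{s'}]=\mathbb E\big[Z_sZ_{s'}\overline{Z_{s+s'}}\big].$$
If $s$, $s'$ and $s+s'$ are all nonzero, Hölder's inequality bounds the last expression by $\beta^K$ in modulus. Therefore the real random vector
$$\varepsilon(x)=q\Pi(x)-1=\sum_{s\ne0}Z_s\omega^{-sx}$$
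satisfies
$$2^j\,\mathbb E\varepsilon(x)\to\kappa(x),\qquad2^j\,\mathbb E[\varepsilon(x)\varepsilon(y)]\to\kappa(x-y),\qquad2^j\,\mathbb E|\varepsilon(x)|^3\to0.$$

After $j$ plus transforms, the centered posterior is proportional to $\prod_{i=1}^{2^j}(1+\varepsilon_i(x))$. Here the $\varepsilon_i$ are independent copies of $\varepsilon$ or of its reflection. Reflection does not affect the limits above, because $\kappa$ is even.

By Lyapunov's central limit theorem, $\sum_i\varepsilon_i$ converges in distribution to the Gaussian vector $g$. Since $|\varepsilon_i(x)|\le q$, the variance of $\sum_i\varepsilon_i(x)^2$ tends to zero, so this sum tends to $\kappa(0)$ in probability. Finally, $\sum_i|\varepsilon_i(x)|^3\to0$ in probability. Expanding the logarithm gives
$$\Big(\sum_i\log(1+\varepsilon_i(x))\Big)_x\ \Longrightarrow\ \big(g(x)-\kappa(0)/2\big)_x.$$
The constant disappears on normalization. So $\nu^{-^k+^j}\to G_\kappa$, a contradiction. ∎

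### B. Proof of Lemma 5

The vector $g$ has a positive density on the real space $\mathcal E$ spanned by the real and imaginary parts of the characters $\omega^{sx}$ with $\kappa_s>0$. In particular, the origin is in the support of $G_\kappa$. Fix one such $s$, and put $\zeta=\omega^s$. This is a primitive $q$th root of unity.

For each $s'$, the function $g\mapsto\sum_xe^{g(x)}\omega^{s'x}$ is analytic on $\mathcal E$. It is nonzero at $g(x)=t\operatorname{Re}\zeta^x$ for large $t$, because the term $x=0$ dominates. Hence it is nonzero almost everywhere, and $G_\kappa(\mathcal P^\times)=1$.

We next show that $F(\mathcal E\times\mathcal E)$ lies in no affine hyperplane. Here $g\in\mathcal E$ stands for the point $(g(x)-g(0))_{x\neq0}$ of $\mathbb R^d$. Suppose that $\phi_\xi$ is constant on $\mathcal E\times\mathcal E$. Since $\sum_x\xi_x=0$, formula (6) is unchanged by adding constants to $u$ or $v$. For $z_1,z_2\in\mathbb C$, substitute
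$$u_y=t\operatorname{Re}(z_1\zeta^y),\qquad v_y=t\operatorname{Re}(z_2\zeta^y).$$
Dividing by $t$ and letting $t\to\infty$ gives
$$\sum_x\xi_xm_x\equiv0\ \text{ on }\mathbb C^2,\qquad m_x(z_1,z_2)=\max_y\operatorname{Re}\big(z_1\zeta^y+z_2\zeta^{x-y}\big).$$

Each $m_x$ is a maximum of $q$ distinct real-linear forms. Two of these forms agree on a hyperplane
$$\operatorname{Re}\big(z_1h+z_2\zeta^x\bar h\big)=0,\qquad h=\zeta^y-\zeta^{y'}\ne0.$$
The function $m_x$ is differentiable off these hyperplanes. Being piecewise linear and not linear, it fails to be differentiable on a nonempty relatively open subset of one of them.

Such a hyperplane determines $(h,\zeta^x\bar h)$ up to a real factor. It therefore determines $\zeta^x$, and hence $x$. So there is a point at which $m_x$ is not differentiable while every other $m_{x'}$ is. This forces $\xi_x=0$ for each $x$.

It follows that the ranges of the differentials of $F|_{\mathcal E\times\mathcal E}$ together span $\mathbb R^d$. The ranges at some $d$ points already do so.

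Write $g=\kappa+\Sigma_\kappa^{1/2}\mathsf n$, where $\Sigma_\kappa$ is the covariance matrix and $\mathsf n$ is standard Gaussian. Then $G_\kappa^\sigma$ is the distribution of $\Psi_\kappa(z)$ for a standard Gaussian vector $z$ of fixed dimension. The map $\Psi_\kappa$ is a sum of $2^m$ terms in disjoint sets of variables. At least $d$ of these terms are unreflected copies of $F$. By the previous paragraph, the differential of $\Psi_\kappa$ has rank $d$ at some point $z^0$.

Since $\Psi_\kappa$ is analytic, its differential has rank $d$ almost everywhere. Thus $G_\kappa^\sigma$ is absolutely continuous. As $\mathcal P^\circ\setminus\mathcal P^\times$ is a null set, this completes (a).

For (b), note that $\Psi_\kappa(z)$ and its differential in $z$ are jointly continuous in $(\kappa,z)$. Fix $\kappa^0$ and a corresponding point $z^0$. Split $z=(z',z'')$, with $z'\in\mathbb R^d$, so that the derivative in $z'$ is invertible at $(\kappa^0,z^0)$.

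By the inverse function theorem with parameters, there is a ball with the following property. For all $(\kappa,z'')$ near their base values, $z'\mapsto\Psi_\kappa(z',z'')$ maps an open subset of a fixed bounded set diffeomorphically onto this ball, with uniformly bounded Jacobian. Integrating over $z''$ shows that, for all $\kappa$ near $\kappa^0$, the law $G_\kappa^\sigma$ dominates a fixed positive multiple of Lebesgue measure on the ball.

Finitely many such neighborhoods cover the compact set of all $\kappa$. Take $D_0$ to contain the corresponding balls, and take $\eta_0$ small enough. ∎
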